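# On the Limits of the Primal-Dual Schema and the Local-Ratio Technique in Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the survivable network design problem with maximum requirement $k$, the classical primal-dual algorithm works in $k$ phases and has ratio $2H(k)$, where $H(k)=1+\frac12+\cdots+\frac1k$. LP rounding has ratio 2. We show that the logarithm is inherent in the schema. We allow any number of phases of the generic primal-dual (equivalently, local-ratio) algorithm, any valid inequalities with non-negative coefficients on the edge variables, and any intermediate goals that are chosen without looking at the costs. The guarantee obtained by adding up the ratios of the phases is then at least $H(k)-\epsilon$, and with $P$ phases it is at least $P((k+1)^{1/P}-1)-\epsilon$. For the Steiner tree problem it is at least $2-\epsilon$. For single-phase algorithms, the bounds $k-\epsilon$ and $2-\epsilon$ hold even if negative weights are allowed. No complexity assumption is used.

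## 1 Introduction

The *primal-dual schema* and the *local-ratio technique* both go back to Bar-Yehuda and Even's work on vertex cover [4, 5]. Network design is among their main applications. Agrawal, Klein, and Ravi [1] and Goemans and Williamson [11] obtained ratio 2 for the *Steiner forest* problem. In the more general *survivable network design* problem, pairs of vertices must be joined by up to $k$ edge-disjoint paths. Williamson et al. [16] obtained a ratio of about $2k$ by applying the schema in $k$ phases. Goemans et al. [10] improved the ratio to $2H(k)$ by changing the goals of the phases.

Later, Jain [13] achieved ratio 2 by iterative rounding, and thereby showed that the integrality gap of the cut relaxation is at most 2. Whether a combinatorial or primal-dual algorithm can do as well is a long-standing question. It appears among the open problems in the books of Vazirani [15] and of Williamson and Shmoys [17, Chapter 17]. Similarly, ratios below 2 are known for Steiner tree [9] and Steiner forest [2, 12], but they use ingredients from outside the schema.

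To ask what the schema cannot do, one needs a definition of it. Bertsimas and Teo [7] gave a generic primal-dual algorithm that accepts any valid inequalities, and Bar-Yehuda [3] gave a generic local-ratio algorithm. Bar-Yehuda and Rawitz [6] extended both and proved them equivalent. They also introduced a variant with negative weights, and noted that their algorithms can serve as subroutines of multi-phase algorithms. In this framework an algorithm is a choice of *effective* inequalities, and the choice matters. For example, Nutov and Koren [14] recently improved a primal-dual guarantee by growing dual variables at unequal rates.

The limitation derived in [6] is the integrality gap. It does not separate the schema from LP rounding, and it disappears when all valid inequalities are available. Two earlier lower bounds are closer to ours. Goemans et al. [10] showed that the analysis of their own algorithm is tight up to a constant factor. Borodin, Cashman, and Magen [8] modeled primal-dual algorithms as *stack algorithms*, and proved a bound of $4/3$ for Steiner tree. Their bounds concern the actual cost in a restricted input model, and are formally incomparable with ours.

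We prove lower bounds for all multi-phase algorithms built from the generic covering algorithm of [6]. Each phase may pursue any monotone goal. The goal may depend on the outputs of the earlier phases, but not otherwise on the costs. Each phase may use any valid inequalities with non-negative coefficients, and unlimited computation. As in [10, 16], the *guarantee* of the algorithm is the sum of the ratios of its phases.

We show that for survivable network design the guarantee is at least $H(k)-\epsilon$. Thus the algorithm of [10] is optimal in this framework to within a factor of 2, and no constant guarantee is possible. We also show that few phases force a polynomial guarantee. For Steiner tree we show that the ratio 2 is optimal in the framework. Finally, we show that the variant with negative weights, which explains the Ford-Fulkerson algorithm in [6], does not help a single-phase algorithm for either problem.

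These are limits on what the framework can prove. They do not apply to algorithms that choose their goals from the costs (say, by solving an LP), use additional variables, or are analyzed by other means than phase by phase. We leave open the factor of 2 between $H(k)$ and $2H(k)$, and the power of negative weights in several phases.

## 2 Definitions

An instance of *survivable network design* consists of a multigraph $(V,E)$, integer requirements $r(u,v)\le k$, and a non-negative cost vector $c$. A set $x\subseteq E$ is *feasible* if it contains $r(u,v)$ edge-disjoint $u$-$v$ paths for all $u,v$. We assume that $E$ is feasible, and we seek a feasible set of minimum cost. In the *Steiner tree* problem, $r(u,v)=1$ if $u$ and $v$ are both terminals, and $r(u,v)=0$ otherwise. For a vector $a$ we write $a(x)=\sum_{e\in x}a_e$. An inequality $a(x)\ge b$ is *valid* if every feasible set satisfies it.

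A *goal* is a family $\mathcal G$ of subsets of $E$ that is closed under taking supersets. A *completion* of $z\subseteq E$ is a set $F\subseteq E\setminus z$ with $z\cup F\in\mathcal G$. It is *minimal* if no proper subset is a completion. Throughout, $Z$ denotes the set of edges bought in earlier phases.

**Definition 1.** Let $\mathcal G$ be a goal and let $z\notin\mathcal G$. A valid inequality $a(x)\ge b$ is *$\rho$-effective for $z$* if $a\ge0$, $a$ vanishes on $z$, $b>0$, and $a(F)\le\rho b$ for every minimal completion $F$ of $z$.

**Definition 2.** A goal $\mathcal G$ with $Z\notin\mathcal G$ is a *$\rho$-phase at $Z$* if every $z\supseteq Z$ with $z\notin\mathcal G$ has a $\rho$-effective inequality.

If $\mathcal G$ is the family of feasible sets, Definition 1 is the notion of effectiveness from [6], with a positive right-hand side. In local-ratio terms, $a$ is a weight function and $b$ is its witness. A phase may have $\rho<1$, since its goal may be only a small step toward feasibility.

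Definition 2 is what the generic algorithm needs in order to work for all costs. Indeed, costs that are zero exactly on $z$ make it start from $z$.

## 3 Phases

A phase is executed by the generic algorithm of [6, 7], which we state iteratively. Its choices, including the inequalities, may depend on the costs in any way.

**Algorithm Phase**$(Z,\mathcal G,c)$

1. $z\leftarrow Z$; insert into $z$ all edges of cost zero; $p\leftarrow c$
2. While $z\notin\mathcal G$ do:
   - Choose an inequality $a(x)\ge b$ that is $\rho$-effective for $z$
   - $y\leftarrow\max\{t: p-ta\ge0\}$; $\;p\leftarrow p-ya$
   - Insert into $z$ an edge $e$ with $a_e>0$ and $p_e=0$
3. Scan $z\setminus Z$ in reverse order of insertion, and delete each edge whose removal leaves $z$ in $\mathcal G$
4. Return $z\setminus Z$

The following lemma is the standard analysis. Let $z_0$ denote the set $z$ after Step 1.

**Lemma 1.** *The output $F$ of a $\rho$-phase satisfies $c(F)\le\rho\cdot c(x\setminus Z)$ for every feasible $x$. Moreover, $F\setminus z_0$ is a minimal completion of $z_0$.*

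*Proof.* Let $z'$ be $z_0$ or any later value of $z$ in Step 2. When Step 3 examines an edge $e\in F\setminus z'$, the current set contains $z'\cup F$. The edge is kept, so $(z'\cup F)\setminus\{e\}\notin\mathcal G$. Hence $F\setminus z'$ is a minimal completion of $z'$.

Let $a^j,b_j,y_j$ be the values in iteration $j$. It follows that $a^j(F)\le\rho b_j$. We have $\sum_j y_ja^j\le c$, with equality on $F$, and every $a^j$ vanishes on $Z$. Therefore,
$$c(F)=\sum_j y_ja^j(F)\le\rho\sum_j y_jb_j\le\rho\sum_j y_ja^j(x)\le\rho\cdot c(x\setminus Z).\qquad\square$$

**Definition 3.** Fix a graph and requirements. A *multi-phase algorithm* is a rule that receives the outputs of the earlier phases. If their union $Z$ is not feasible, it names a number $\rho$ and a $\rho$-phase at $Z$, to be executed by Algorithm Phase. A *run* is a sequence of phases and outputs that follows the rule until $Z$ is feasible, in which each output is returned by its phase for some cost vector. The *guarantee* is the maximum, over all runs, of the sum of the ratios $\rho$.

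Every phase buys at least one edge, so runs are finite. By Lemma 1 the approximation ratio is at most the guarantee. The outputs in a run may come from different cost vectors. This reflects the usual analysis, in which each phase is treated in the worst case, whatever the earlier phases have bought.

**Known algorithms.** The Steiner forest algorithm of [11] is a single 2-phase. Its inequality is the sum of the cut constraints of the active components.

The algorithm of [10] also fits. The *deficiency* of a cut is the largest requirement that it separates, minus the number of edges of $Z$ in it. Let $h$ be the maximum deficiency. The goal is to add an edge to every cut of deficiency $h$. The inequality is the sum of the residual cut constraints of the inclusion-minimal vertex sets of deficiency $h$ that are not yet covered. If there are $t$ such sets then $b=ht$, and a minimal completion has weight at most $2t$ [10, 16]. This is a $(2/h)$-phase, so the guarantee is at most $2H(k)$.

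**Analyses that go through the goal.** One may instead use weight functions that are $r$-effective for the goal itself, and show separately that reaching the goal costs at most $\gamma$ times the optimum, for all costs. This gives an $r\gamma$-phase. Indeed, let $a\ge0$ vanish on $z$, and let $0<\beta\le a(F)\le r\beta$ for all minimal completions $F$ of $z$. Using $a$ as the cost vector shows that $a(x)\ge\beta/\gamma$ is valid.

Our lower bounds use phases only through the next lemma.

**Lemma 2.** *Consider a $\rho$-phase at $Z$. Let $z\supseteq Z$, and let $x\subseteq E\setminus z$ be such that $z\cup x$ is feasible. Then for some cost vector the output $F$ satisfies:*

1. *$F\subseteq z\cup x$ and $|F\cap x|\le\rho|x|$;*
2. *if $z\in\mathcal G$ then $F\subseteq z$, and otherwise $a(F)\le\rho b$ for every inequality $a(x)\ge b$ that is $\rho$-effective for $z$.*

*Proof.* Give cost 0 to the edges of $z$, cost 1 to the edges of $x$, and cost $\rho|x|+1$ to all other edges. Then $z_0=z$, and both parts follow from Lemma 1. $\square$

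Thus we may first choose $z$, then look at an effective inequality for $z$, and only then choose $x$.

## 4 Survivable Network Design

**Theorem 1.** *For every $k\ge1$ and $\epsilon>0$ there is a multigraph with requirements in $\{0,k\}$ on which every multi-phase algorithm has guarantee at least $H(k)-\epsilon$. If all its runs have at most $P$ phases, then its guarantee is also at least $P\big((k+1)^{1/P}-1\big)-\epsilon$.*

The multigraph has vertices $s_i,t_i,o_i$ for $1\le i\le N$, where $N$ is fixed below. Every two vertices are joined by $3k$ parallel edges. We set $r(s_i,t_i)=k$, and all other requirements are zero.

The idea is as follows. Suppose that many pairs still lack $g$ paths. Using edges of cost zero, we arrange that a huge number of pairs lack one path, far fewer lack two, and so on. An effective inequality must weigh these levels against each other. Let $q$ be the highest level with significant weight. We can then serve level $q-1$ by stars of heavy edges, of which the phase can buy only a few. Alternatively, we can serve pairs of deficiency $g$ by long routes through the levels up to $q$, of which the phase can buy only about $\rho q$ copies. One of the two outcomes keeps the deficiency high.

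**Definition 4.** Let $1\le g\le k$. The set $Z$ *leaves $m$ pairs with deficiency $g$* if there are a set $I$ of at least $m$ indices and a partition of $V$ into a set $J$ and sets $A_i,B_i,\{o_i\}$, $i\in I$, such that:

1. $s_i\in A_i$ and $t_i\in B_i$ for $i\in I$, while $s_i$ and $t_i$ lie in a common part for $i\notin I$;
2. every edge of $Z$ lies inside a part, or joins $A_i$ to $B_i$ for some $i\in I$;
3. for every $i\in I$, at most $k-g$ edges of $Z$ join $A_i$ to $B_i$.

If $m>0$, such a set $Z$ is not feasible. The empty set leaves $N$ pairs with deficiency $k$. We may always *drop* an index $i$ from $I$, by merging $A_i$, $B_i$ and $\{o_i\}$ into $J$.

Given integers $1\le g_i\le g$ for $i\in I$, we define the *padding* $z$ of $Z$. It consists of $Z$, all edges inside the parts, and as many edges $s_it_i$ as are needed to have exactly $k-g_i$ edges between $A_i$ and $B_i$. Let $W=\{s_i,t_i,o_i: i\in I\}$. We use two properties of the padding.

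- Any two vertices of $W$ are joined by at least $2k$ edges outside $z$.
- If $x\subseteq E\setminus z$ contains $g_i$ edge-disjoint $s_i$-$t_i$ paths for every $i\in I$, then $z\cup x$ is feasible.

To see the second property, note that a cut that splits a part contains at least $3k$ edges of $z$. Any other cut that separates a required pair separates some $A_i$ from $B_i$. It therefore contains $k-g_i$ edges of $z$ and $g_i$ edges of $x$.

We first deal with phases of very small ratio, whose number may be unbounded.

**Lemma 3.** *Suppose that $Z$ leaves $m$ pairs with deficiency $g$. Every $\rho$-phase at $Z$ with $\rho\le1/(2k)$ has an output $F$ such that $Z\cup F$ leaves $4^{-k\rho}m$ pairs with deficiency $g$.*

*Proof.* Let $z$ be the padding with $g_i=g$ for all $i$. Let $x$ consist of $g$ further edges $s_it_i$ for every $i\in I$. By Lemma 2 some output $F\subseteq z\cup x$ contains at most $k\rho|I|$ edges of $x$. Drop the indices of these edges. At least $(1-k\rho)|I|$ indices remain, and $1-y\ge4^{-y}$ for $0\le y\le\frac12$. $\square$

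The next lemma is the main step. Fix $0<\eta<1/4$ such that $1/\eta$ is an integer, and let
$$R=8k^2/\eta,\qquad C=4R^k/\eta .$$

**Lemma 4.** *Suppose that $Z$ leaves $m\ge C$ pairs with deficiency $g$, and consider a $\rho$-phase at $Z$ with $\rho\le k$. There is an integer $0\le g'\le g$ such that*
$$\rho\ \ge\ (1-3\eta)\,\frac{g-g'}{g'+1},$$
*and such that, if $g'\ge1$, the phase has an output $F$ for which $Z\cup F$ leaves $m/C$ pairs with deficiency $g'$.*

*Proof.* Let $M=\lfloor m/(2R^k)\rfloor$. Then $M\ge m/(4R^k)$, so $\eta M\ge m/C$. Let
$$n_h=R^{\,g+1-h}M\qquad(1\le h\le g+1).$$
These numbers add up to at most $2R^kM\le m$. Choose disjoint *levels* $I_1,\dots,I_{g+1}\subseteq I$ with $|I_h|=n_h$, and drop all other indices. Let $z$ be the padding with $g_i=\min\{h,g\}$ for $i\in I_h$.

If $z\in\mathcal G$, then by Lemma 2 the phase has an output $F\subseteq z$. In this case we keep $I_{g+1}$ and take $g'=g$. Otherwise, fix an inequality $a(x)\ge b$ that is $\rho$-effective for $z$.

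*A metric.* For distinct $u,v\in W$, sort the $u$-$v$ edges outside $z$ by increasing weight $a$. Call the first $k$ of them *light* and the last $k$ *heavy*, and let $\ell(u,v)$ be the weight of the $k$th. Let $d$ be the shortest-path distance on $W$ with respect to $\ell$. Every heavy $u$-$v$ edge has weight at least $d(u,v)$.

Put $d_i=d(s_i,t_i)$ and $D=\max_{i\in I}d_i$. For every $i$, take $g_i$ light edges on each step of a shortest $s_i$-$t_i$ path. Together with $z$, these edges form a feasible set. Hence
$$b\ \le\ \sum_{i\in I}g_id_i. \tag{1}$$
In particular, $D>0$. Let $q$ be the smallest $h\in\{1,\dots,g\}$ for which
$$n_{h+1}D\ \le\ \frac{\eta b}{2k}, \tag{2}$$
and let $q=g+1$ if there is no such $h$.

*Stars.* Suppose that $q\ge2$. We show that some output leaves $M$ pairs with deficiency $q-1$. Since (2) fails for $h=q-1$,
$$n_{q-1}=Rn_q>4kb/D .$$
Let $j$ be an index with $d_j=D$. By the triangle inequality, every vertex of $W$ is at distance at least $D/2$ from $s_j$ or from $t_j$.

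We define $x$ as follows. For $i\in I_{q-1}\setminus\{j\}$, join each of $s_i$ and $t_i$ by $k$ heavy edges to whichever of $s_j,t_j$ is farther from it. Call these *star edges*. For every other $i\in I$, including $j$, take $k$ edges $s_it_i$ outside $z$. Then $x$ contains $k$ edge-disjoint $s_i$-$t_i$ paths for every $i\in I$, so $z\cup x$ is feasible.

Let $F$ be the output given by Lemma 2. Every star edge has weight at least $D/2$, so $F$ contains at most $2\rho b/D\le 2kb/D<n_{q-1}/2$ star edges. Hence at least $n_{q-1}/2-1\ge M$ indices $i\in I_{q-1}\setminus\{j\}$ have no star edge of $F$ at $s_i$ or $t_i$. Keep these indices and drop all others. No edge of $F\cap x$ meets a kept part, and $z$ has $k-(q-1)$ edges between $A_i$ and $B_i$ for each kept index. So $Z\cup F$ leaves $M$ pairs with deficiency $q-1$.

*Routes.* Suppose that $q\le g$, and let
$$\Delta=\left\lfloor\frac{\rho q}{1-3\eta}\right\rfloor .$$
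We show that if $g-\Delta\ge1$, then some output leaves $\eta M$ pairs with deficiency $g-\Delta$.

Let $L=I_1\cup\dots\cup I_q$ and $\Lambda=\sum_{i\in L}d_i$. There are at most $2n_{q+1}$ indices in $I\setminus L$. By (1) and (2),
$$b\ \le\ q\Lambda+2kn_{q+1}D\ \le\ q\Lambda+\eta b .$$
By (2) we also have $MD\le\eta b/q$.

Partition $L$ into $M$ groups $L_c$, one for each $c\in I_{g+1}$, and let $\Lambda_c=\sum_{i\in L_c}d_i$. We do so greedily, always adding the next index to a group of least total. The final totals differ by at most $D$, so
$$\Lambda_c\ \ge\ \frac{\Lambda-MD}{M}\ \ge\ \frac{(1-2\eta)\,b}{qM}\ >\ 0. \tag{3}$$

Fix $c\in I_{g+1}$ and write $L_c=\{i_1,\dots,i_p\}$. Put $w_0=s_c$, $w_p=t_c$, and $w_j=o_{i_j}$ for $0<j<p$. By the triangle inequality, the two values of $d(w_{j-1},u)+d(u,w_j)$ for $u\in\{s_{i_j},t_{i_j}\}$ add up to at least $2d_{i_j}$. Let $u_j$ be a choice of $u$ whose value is at least $d_{i_j}$. The *route* of $c$ is the path
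$$w_0,\ u_1,\ w_1,\ u_2,\ \dots,\ u_p,\ w_p .$$
Its length with respect to $d$ is at least $\Lambda_c$. The routes are simple and pairwise vertex-disjoint. A route visits only one of $s_i,t_i$ for each $i\in L_c$, so the edges between $A_i$ and $B_i$ do not bypass any of its steps.

Let $x$ consist of the $k$ heavy edges on every step of every route, and of $k$ edges $s_it_i$ outside $z$ for every $i\in I\setminus I_{g+1}$. Then $z\cup x$ is feasible. Let $F$ be the output given by Lemma 2, and let $\Delta_c$ be the smallest number of edges of $F$ on a step of the route of $c$. Then
$$\sum_c\Delta_c\Lambda_c\ \le\ a(F)\ \le\ \rho b,$$
so $\sum_c\Delta_c\le\rho qM/(1-2\eta)$ by (3). An index with $\Delta_c>\Delta$ has $\Delta_c>\rho q/(1-3\eta)$. There are at most $M(1-3\eta)/(1-2\eta)$ such indices. Hence at least $\eta M$ indices $c\in I_{g+1}$ have $\Delta_c\le\Delta$, and we keep these.

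For a kept index $c$, cut its route at a step that carries $\Delta_c$ edges of $F$. Let $A'_c$ be the union of the following sets: $A_c$; the vertices $w_j$ before the cut; and $A_{i_j}\cup B_{i_j}$ for every $u_j$ before the cut. Define $B'_c$ in the same way from $B_c$ and the vertices after the cut. Keep $\{o_c\}$ as a part, and put all vertices that are not used for any kept index into $J$.

No edge of $z\cup x$ leaves $A'_c\cup B'_c$ or meets $o_c$. The edges of $Z\cup F$ between $A'_c$ and $B'_c$ are at most $k-g$ edges of $z$ and the $\Delta_c$ edges on the cut step. Every pair that is not kept lies within one part. So $Z\cup F$ leaves $\eta M$ pairs with deficiency $g-\Delta$.

*Choice of $g'$.* If $q=g+1$, the stars give $g'=g$. Otherwise, let $g'=\max\{q-1,\ g-\Delta\}$. Then $0\le g'\le g$, and if $g'\ge1$, one of the two constructions gives the required output. Finally,
$$g-g'\ \le\ \Delta\ \le\ \frac{\rho q}{1-3\eta}\ \le\ \frac{\rho\,(g'+1)}{1-3\eta}.\qquad\square$$

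*Proof of Theorem 1.* Choose $\eta$ with $3\eta k\le\epsilon$, and let $N=4^{k^2}C^{2k^2}$. Both $H(k)$ and $P((k+1)^{1/P}-1)$ are at most $k$. We may therefore assume that the ratios in every run add up to less than $k$.

We construct a run, starting from $Z=\emptyset$ with $N$ pairs of deficiency $g_0=k$. Call a phase *small* if $\rho\le1/(2k)$, and *large* otherwise. We answer a small phase by Lemma 3 and a large phase by Lemma 4. All small phases together reduce the number of pairs by a factor of at most $4^{k^2}$, and there are fewer than $2k^2$ large phases. Hence at least $C$ pairs are left before every phase, and the lemmas apply.

Let $g_j$ be the deficiency after phase $j$, and let $\rho_j$ be the ratio of that phase. As long as $g_j\ge1$, the set $Z$ is not feasible and the algorithm must continue. Runs are finite, so Lemma 4 gives $g_p=0$ in some phase $p$. From there we complete the run arbitrarily. A small phase has $g_j=g_{j-1}$, so
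$$\sum_{j=1}^p\rho_j\ \ge\ (1-3\eta)\sum_{j=1}^p\frac{g_{j-1}-g_j}{g_j+1}.$$

The $j$th term on the right is at least $\sum_{h=g_j+1}^{g_{j-1}}1/h$. Hence the sum is at least $H(k)$.

The $j$th term also equals $\frac{g_{j-1}+1}{g_j+1}-1$, and the product of these fractions is $k+1$. If $p\le P$, add $P-p$ fractions equal to 1. By the inequality of arithmetic and geometric means, the sum is at least $P((k+1)^{1/P}-1)$.

In both bounds, the factor $1-3\eta$ loses at most $3\eta k\le\epsilon$. $\square$

Together with [10], Theorem 1 determines the power of the framework up to a factor of 2.

**Corollary 1.** *Over instances with maximum requirement $k$, the best guarantee of a multi-phase algorithm lies between $H(k)$ and $2H(k)$. A guarantee of $O(\log k)$ requires $\Omega(\log k/\log\log k)$ phases.*

## 5 Steiner Tree

For $k=1$, Theorem 1 gives no information. However, when all terminals must be connected to each other, a similar argument is tight.

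**Theorem 2.** *For every $0<\epsilon<1$ there is a Steiner tree instance on which every multi-phase algorithm has guarantee greater than $2-\epsilon$.*

*Proof.* Take the complete graph on $N=\lceil32(32/\epsilon)^3\rceil$ terminals and $3N$ other vertices. Assume that the guarantee is at most $2-\epsilon$. We construct a run that never ends, which is a contradiction.

We maintain a partition of the vertices into $m\ge2$ *clusters*, each containing a terminal, and single non-terminals, called *spares*. Every edge of $Z$ lies inside a cluster, so $Z$ is not feasible. Initially each terminal is a cluster.

Given a $\rho$-phase, let $z$ be the set of all edges inside clusters. Choose a terminal $u_i$ in the $i$th cluster. If $z\in\mathcal G$, Lemma 2 gives an output that does not change the partition. So assume that $z\notin\mathcal G$.

Suppose first that $\rho\le1/2$. Let $x$ be a path on $u_1,\dots,u_m$. By Lemma 2, some output uses at most $\rho m$ edges of $x$. After merging clusters along these edges, at least $(1-\rho)m\ge4^{-\rho}m$ clusters remain. No spare is used.

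Suppose now that $1/2<\rho\le2-\epsilon$. We show that at least $\epsilon m/32$ clusters remain, and that fewer than $N$ spares are used. A run has at most three such phases, so at least $N$ spares are available.

Fix a $\rho$-effective inequality $a(x)\ge b$ for $z$. Let $d$ be the shortest-path distance with respect to $a$ on the vertices $u_i$ and the spares. Let $D=\max_{i,j}d(u_i,u_j)$. Joining all $u_i$ to $u_1$ by shortest paths shows that $b\le mD$.

*Case 1: $D\ge8b/m$.* Take two of the $u_i$ at distance $D$. Let $x$ consist of the edge between them, and an edge from every other $u_i$ to the farther of the two. All edges of $x$ have weight at least $D/2$. By Lemma 2, some output contains at most $2\rho b/D\le m/2$ of them. At least $m/2$ clusters remain.

*Case 2: $D<8b/m$.* Let $\lambda(u_i,o)=\min\{d(u_i,o),2D\}$. We claim that every spare $o$ satisfies
$$\sum_{i=1}^m\lambda(u_i,o)\ \ge\ b .$$
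If no term is truncated, this follows by joining all $u_i$ to $o$ by shortest paths. Otherwise every term is at least $D$, and $mD\ge b$.

Take spares $o_1,\dots,o_{m-1}$ and a uniformly random permutation $\pi$, and consider the path
$$u_{\pi(1)},\ o_1,\ u_{\pi(2)},\ o_2,\ \dots,\ o_{m-1},\ u_{\pi(m)} .$$
By the claim, its expected length with respect to $\lambda$ is at least $2(m-1)b/m$. Let $x$ be such a path with at least this length, and let $F$ be the output given by Lemma 2.

Let $t$ be the number of spares $o_j$ whose two path edges are not both in $F$. Every path edge has weight at least its $\lambda$-length, which is at most $2D$. Hence
$$(2-\epsilon)b\ \ge\ a(F)\ \ge\ 2b-\frac{2b}{m}-4Dt\ \ge\ 2b-\frac{2b}{m}-\frac{32bt}{m}.$$
Thus $t\ge(\epsilon m-2)/32$. After merging along the edges of $F$, there remain $t+1\ge\epsilon m/32$ clusters.

The phases with $\rho\le1/2$ reduce the number of clusters by a total factor of at most $4^2$. The other phases reduce it by a factor of at most $(32/\epsilon)^3$. By the choice of $N$, at least two clusters always remain. $\square$

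## 6 Negative Weights

The algorithms LRmin and PDmin of [6] work in a single phase and allow negative coefficients. A real vector $\delta$ is *$r$-effective with witness $\beta$* if $\beta\le\delta(x)\le r\beta$ for every minimal feasible set $x$. The algorithm subtracts $r$-effective vectors from the costs until some minimal feasible set has residual cost zero, and returns this set.

Suppose that all costs are 1 and that the empty set is not feasible. The subtracted vectors add up to a positive value on the output, so one of them has a positive witness. It therefore suffices to show that such a vector needs a large $r$.

**Theorem 3.** *For every $k\ge2$ and $\epsilon>0$ there is a survivable network design instance with maximum requirement $k$ on which every $r$-effective real vector with a positive witness has $r\ge k-\epsilon$. There is also a Steiner tree instance on which every such vector has $r\ge2-\epsilon$.*

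*Proof.* The automorphisms of an instance permute its minimal feasible sets. By averaging over them, we may assume that $\delta$ is invariant, with the same $r$ and the same witness $\beta>0$.

For the first claim, take vertices $s,t,v_1,\dots,v_N$ with $N>k$. Join every two vertices by $k$ parallel edges, except for the pair $s,t$. Let $r(s,t)=k$, and let all other requirements be 1. There are two orbits of edges: those that meet $\{s,t\}$, and those that do not. The following sets are minimal feasible sets.

| Set | Edges meeting $\{s,t\}$ | Other edges |
|---|---|---|
| $x_1$: $k$ internally disjoint $s$-$t$ paths that cover all $v_i$ | $2k$ | $N-k$ |
| $x_2$: $k$ copies of a Hamiltonian $s$-$t$ path | $2k$ | $k(N-1)$ |
| $x_3$: $k$ paths $s,v_i,t$, and an edge $sv_i$ for each other $v_i$ | $N+k$ | $0$ |

Let
$$\lambda=\frac{k(N-1)(N+k)}{(N-k)^2+2k^2(N-1)},\qquad\theta=\frac{2k(\lambda-1)}{N-k}.$$
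These values solve the equations
$$2k(1-\theta)+\theta(N+k)=2k\lambda,\qquad(1-\theta)k(N-1)=\lambda(N-k).$$
As $N$ grows, $\lambda$ tends to $k$ and $\theta$ tends to 0 from above. So for large $N$ we have $0\le\theta\le1$ and $\lambda\ge k-\epsilon$. Since $\delta$ is constant on each orbit,
$$\lambda\beta\ \le\ \lambda\,\delta(x_1)\ =\ (1-\theta)\,\delta(x_2)+\theta\,\delta(x_3)\ \le\ r\beta .$$

For the second claim, take the complete bipartite graph between $N$ terminals and $N-1$ other vertices. All edges lie in one orbit, so $\delta$ is a constant, which must be positive. A star on the terminals is a minimal feasible set with $N$ edges. An alternating Hamiltonian path is a minimal feasible set with $2(N-1)$ edges. Hence $r\ge2-2/N$. $\square$
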